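# Optimality versus Solvability in the Group Fused Estimation of Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the loss function when a time-varying precision matrix is estimated with LASSO and Group Fused LASSO penalties. With the Gaussian likelihood, the estimation problem has a solution for all positive tuning parameters. With the D-trace loss, as proposed by Lin, Poignard, Pong and Takeda, it can be unbounded from below. We ask whether anything is gained in exchange. We prove that the D-trace estimator attains the minimax rate $p^2/T+(p^2V/T)^{2/3}$ over paths of well-conditioned $p\times p$ matrices of Fisher–Rao length $V$, whatever the volatility levels of the regimes. The Gaussian likelihood estimator does not, even with Gaussian data and oracle tuning: it loses a factor exponential in $V/\sqrt p$, and it can be inconsistent with a bounded number of change points. We then show that the trade-off is unavoidable. No smooth convex proper loss is both always solvable and rate optimal. In a family containing the two losses above, we characterize each of the two properties.

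## 1 Introduction

Total variation penalties are a standard tool for signals with change points. For a scalar mean with total variation $V$, [2] showed that they attain the rate $(V/T)^{2/3}$, which is minimax [3]. [4] used them to locate change points, and [5] treated vector signals with the Group Fused LASSO. For precision matrices, [6] and [7] combined this penalty with the Gaussian likelihood, which gives the Group Fused Graphical LASSO (GFGL). Its consistency was studied in [8].

Lin, Poignard, Pong and Takeda [1] replaced the likelihood by the D-trace loss of [9], which is also the Gaussian score matching loss [10]. Their Group Fused D-trace LASSO (GFDtL) is motivated by its simplicity, and it often outperforms GFGL in their experiments. It also has a defect that GFGL does not have: its objective can be unbounded from below. Much of [1] is devoted to handling this. We ask what the defect buys, and whether another convex loss could deliver the same accuracy without it.

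The existing theory does not answer this question. The consistency results of [1] and [8], and those of [11] for covariance matrices, bound the eigenvalues of all regimes by fixed constants and impose conditions on the estimated number of change points. The difference between the losses shows when calm and turbulent regimes occur in the same sample.

Some related effects are known. [12] observed that, for $p=1$, GFGL is the least squares fused LASSO applied to the squared data, whose noise level varies with the signal. [13] studied penalized likelihood trend filtering in one-parameter exponential families, where the same heteroskedasticity appears. For such families, [14] showed that $\rho$-estimators reach the usual Hölder rates, up to logarithms, after a suitable reparametrization. Tuning parameters that do not depend on a single unknown scale are familiar from the square-root LASSO [15]. For a single precision matrix, existence of estimators was studied in [16] and [17]. We are not aware of an earlier minimax result for GFDtL, of a lower bound separating it from GFGL, or of a link between accuracy and solvability.

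We make three contributions. First, we prove a finite-sample risk bound for GFDtL with no restriction on the volatility levels or on the number of true or estimated change points, and we show that it is minimax in $p$, $T$ and $V$, with no logarithmic factor. Second, we give a lower bound for every proper loss that holds for all tuning parameters simultaneously. It shows that GFGL needs at least of order $R$ times as many observations as GFDtL when the variances of two regimes differ by a factor $R$. Third, we prove that a proper loss for which the problem is always solvable cannot be rate optimal.

Section 2 defines the losses and the risk. Section 3 treats GFDtL. Section 4 treats the other losses and the existence of solutions. The proofs are in the Appendices.

***Notation:*** We write $\|A\|_F$ and $\|A\|_s$ for the Frobenius and spectral norms, $\langle A,B\rangle=\mathrm{tr}(AB)$ for symmetric matrices, and $\|A\|_{1,\mathrm{off}}=\sum_{u\ne v}|A_{uv}|\le p\|A\|_F$. Intervals of time are intervals of integers. For a sequence of matrices $H=(H_t)$ and an interval $U$, let
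$$\mathrm{TV}_U(H)=\sum_{t,t+1\in U}\|H_{t+1}-H_t\|_F,\qquad M_U(H)=\max_{U'\subset U}\Big\|\sum_{t\in U'}H_t\Big\|_F,$$
where $U'$ runs over subintervals. We omit $U$ when $U=\{1,\dots,T\}$. Positive constants $c$ and $C$ may change from line to line.

## 2 Framework

Let $p\ge2$, and let $X_1,\dots,X_T\in\mathbb R^p$ have precision matrices $\Omega_1,\dots,\Omega_T$. For a loss $\ell$ and $\lambda_1,\lambda_2\ge0$, consider
$$\min_{\Theta_t\succeq0}\ \frac1T\sum_{t=1}^T\ell(\Theta_t,X_t)+\lambda_1\sum_{t=1}^T\|\Theta_t\|_{1,\mathrm{off}}+\lambda_2\,\mathrm{TV}(\Theta).\tag{2.1}$$
GFDtL corresponds to $\ell(\Theta,x)=\frac12\|\Theta x\|_2^2-\mathrm{tr}\,\Theta$. GFGL, in the form studied in [8], corresponds to $\ell(\Theta,x)=x^\top\Theta x-\log\det\Theta$.

We call a loss **proper** if $\ell(\Theta,x)=x^\top F(\Theta)x-\Phi(\Theta)$, where $F$ (with symmetric values) and $\Phi$ are twice continuously differentiable on $\{\Theta\succ0\}$, and:

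- (a) $\ell(\cdot,x)$ is convex for every $x$;
- (b) for every $\Sigma\succ0$, the population loss $\langle F(\Theta),\Sigma\rangle-\Phi(\Theta)$ is minimized at $\Sigma^{-1}$ and has a positive definite Hessian there.

These are essentially the requirements of [9]. Linearity in $xx^\top$ is the usual form of a loss that is Fisher consistent whatever the distribution [18]. We extend $\ell$ to singular $\Theta$ by lower semicontinuity. By (b),
$$\nabla\ell(\Theta,x)=DF(\Theta)^*[xx^\top-\Theta^{-1}],\tag{2.2}$$
where $DF^*$ is the adjoint of the derivative of $F$. The **weight** of $\ell$ is
$$w(\theta)=\|DF(\theta I_p)\|/\theta,\qquad\theta>0,$$
with the operator norm induced by $\|\cdot\|_F$. It gives the size of the noise in the gradient when the precision matrix is $\theta I_p$.

We call a loss **spectral** if, for a smooth $w>0$,
$$\ell(\Theta,x)=x^\top f(\Theta)x-\mathrm{tr}\,g(\Theta),\qquad f'(\theta)=\theta w(\theta),\quad g'(\theta)=w(\theta),$$
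and (a) holds in every dimension. These losses correspond to matrix Bregman divergences [19]. They are proper with weight $w$, because $Df(\Theta)$ is positive definite and $Df(\Theta)[\Theta^{-1}]=w(\Theta)$. The *power losses* $w(\theta)=\theta^{-\gamma}$, $0\le\gamma\le1$, are spectral. The D-trace loss has $\gamma=0$ and the Gaussian loss has $\gamma=1$.

We measure variation and error in a way that does not depend on units. Let $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$, which is the Fisher–Rao distance up to a constant. For an estimator $\widehat\Theta$, put
$$V^*=\sum_{t<T}d(\Omega_t,\Omega_{t+1}),\qquad e_t=\|\Omega_t^{-1/2}\widehat\Theta_t\Omega_t^{-1/2}-I_p\|_F,\qquad \mathrm{Err}=\frac1T\sum_{t=1}^T\min\{e_t^2,1\}.$$
Up to absolute constants, $\min\{e_t,1\}$ is the total variation distance between the two Gaussian laws [20]. For problem (2.1), we take the largest value of $\mathrm{Err}$ over all solutions, and we set $\mathrm{Err}=1$ if there is none.

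Finally, $\mathcal C(V,K)$ is the set of deterministic paths with $V^*\le V$ in which each $\Omega_t$ has condition number at most $K$. Statements about $\mathcal C(V,K)$ refer to independent observations $X_t\sim\mathcal N(0,\Omega_t^{-1})$.

## 3 Finite-Sample Properties

We work under two assumptions, relative to a filtration $(\mathcal F_t)$.

**Assumption 1.** $X_t=\Omega_t^{-1/2}\xi_t$, where $\Omega_t\succ0$ is $\mathcal F_{t-1}$-measurable, $\xi_t$ is $\mathcal F_t$-measurable, and:

- (i) $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]=I_p$;
- (ii) for some $\nu>0$, $\mathbb E[\exp((v^\top\xi_t)^2/\nu^2)\mid\mathcal F_{t-1}]\le2$ for all unit vectors $v$.

**Assumption 2.** $\lambda_{\max}(\Omega_t)\le K\lambda_{\min}(\Omega_t)$ for all $t$.

Assumption 1 allows random regime switches and conditional heteroskedasticity. It neither implies nor follows from the mixing assumption of [1]. Assumption 2 compares eigenvalues at the same date only. Unlike Assumption 2 of [1], it leaves the volatility level free to vary over time.

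**Theorem 3.1.** *Let Assumptions 1–2 hold. Let $\ell$ be the D-trace loss or, more generally, a spectral loss with $1\le w\le\bar w$. There is $C=C(K,\nu,\bar w)$ such that, if*
$$T\ge C(p+\log T),\qquad T\lambda_1\le p^{-1/2},\qquad T\lambda_2\ge C\sqrt p\,(p+\log T),$$
*then for an event $\mathcal A$ of probability at least $1-1/T$:*

*(i) problem (2.1) has solutions on $\mathcal A$;*

*(ii) with the supremum taken over all solutions,*
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sup\frac1T\sum_{t=1}^T\min\{e_t^2,p\}\Big]\le C\Big(\lambda_2\,\mathbb EV^*+\frac{p^4}{(T\lambda_2)^2}+\frac{p^2}T+(pT\lambda_1)^2\Big).$$

The next result shows that this bound is optimal. Let
$$r=\min\big\{1,\ p^2/T+(p^2V/T)^{2/3}\big\}.$$

**Theorem 3.2.** *Let $K\ge2$, $T\ge2$ and $0<V\le T/\log^3T$.*

*(i) Every estimator satisfies $\sup_{\mathcal C(V,K)}\mathbb E\,\mathrm{Err}\ge cr$, with $c$ absolute.*

*(ii) Let $\ell$ be as in Theorem 3.1. There are $C_1,C$ depending only on $K,\bar w$ such that $\lambda_2=C_1(p^4/(T^2V))^{1/3}$ and any $\lambda_1\le\sqrt r/(pT)$ give $\sup_{\mathcal C(V,K)}\mathbb E\,\mathrm{Err}\le Cr$.*

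**Remark 1.** Under $(\Theta,x)\mapsto(\Theta/s^2,sx)$, the D-trace loss and both penalties are multiplied by $s^{-2}$. This is why one value of $\lambda_2$ can serve all regimes. The proof also applies under the constraint $\Theta_t\succeq\epsilon I_p$ used in the algorithm of [1], provided the true path satisfies it.

**Remark 2.** As in [21], the risk bound locates change points. Suppose that the path is piecewise constant, with regimes of length at least $\mathcal I_{\min}$ and jumps of $d$-size at least $\eta_{\min}\in(0,1]$. If $e_t\le1/2$, then $d(\widehat\Theta_t,\Omega_t)\le2e_t$. So if $\widehat\Theta$ is constant on a window containing $h\le\mathcal I_{\min}$ dates on each side of a change, then $e_t\ge\eta_{\min}/4$ on one side, and $h\le16T\,\mathrm{Err}/\eta_{\min}^2$. Hence, when $Tr/\eta_{\min}^2=o(\mathcal I_{\min})$, all true change points are within $O_p(Tr/\eta_{\min}^2)$ of estimated ones. No assumption on the number of estimated change points is needed.

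## 4 Other Loss Functions

### 4.1 A Lower Bound for All Tuning Parameters

If the weight is not constant, a penalty strong enough to remove the noise in turbulent regimes also removes the signal in calm ones.

**Theorem 4.1.** *Let $\ell$ be proper, $0<\theta_-<\theta_+$ and $R=w(\theta_-)/w(\theta_+)$. There are constants $c,C$ depending only on $p$, $\ell$ and $\theta_-$, and absolute if $\ell$ is spectral, with the following property. If $\min\{R,V,T/(p^2V)\}\ge C$, there is a piecewise constant path in $\mathcal C\big(V+\sqrt p\log(\theta_+/\theta_-),\,2\big)$ for which, with probability at least $1/2$, every solution of (2.1) for every $\lambda_1,\lambda_2\ge0$ satisfies*
$$\mathrm{Err}\ge c\min\big\{1,\ (p^2RV/T)^{2/3}\big\}.$$

Applying the theorem with $V/2$ in place of $V$ and $\theta_+/\theta_-=e^{V/(2\sqrt p)}$ gives the following.

**Corollary 4.2.** *Let $\ell$ be a power loss with $0<\gamma\le1$. Let $V\ge C\sqrt p/\gamma$ and $T\ge Cp^2V$. For any choice of $(\lambda_1,\lambda_2)$, even one that uses the data and the true path,*
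$$\sup_{\mathcal C(V,2)}\mathbb E\,\mathrm{Err}\ge c\min\big\{1,\ e^{\gamma V/(3\sqrt p)}(p^2V/T)^{2/3}\big\},$$
*where $c,C$ are absolute.*

**Remark 3.** For GFGL, $R$ is the ratio of the variances of the two regimes. Fix $p$, and take $R=T$ and $V=C$ in Theorem 4.1. The path built in the proof then has a bounded number of change points, and its regimes have lengths proportional to $T$. On this path the risk of GFGL stays bounded away from zero under any tuning, while that of GFDtL is $O((\log T/T)^{2/3})$.

### 4.2 Existence of Optimal Solutions

Fix $p$. We call a loss **always solvable** if (2.1) has a solution for all $T$, all $\lambda_1,\lambda_2>0$ and all samples with $\sum_tX_tX_t^\top\succ0$. This is the property that [1] restore by modifying the regularizer. We call a loss **rate optimal** if
$$\sup_{V\ge1}\ \liminf_{T\to\infty}\ (T/V)^{2/3}\inf_{\lambda_1,\lambda_2}\ \sup_{\mathcal C(V,2)}\mathbb E\,\mathrm{Err}<\infty.$$
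This is a weak form of the conclusion of Theorem 3.2-(ii).

**Theorem 4.3.**

*(i) No proper loss is both always solvable and rate optimal.*

*(ii) A spectral loss is always solvable if and only if $\inf w=0$. If $\inf w>0$, then for every sample, (2.1) is unbounded from below for all small enough $\lambda_1,\lambda_2$.*

*(iii) A spectral loss is rate optimal if and only if $0<\inf w\le\sup w<\infty$.*

**Remark 4.** The D-trace loss is thus the only power loss that is rate optimal, and the only one that is not always solvable. By Lemma A.1, every rate optimal spectral loss is a positive multiple of the D-trace loss plus a convex remainder. Point (i) supports the choice made in [1] to obtain solvability through the regularizer: obtaining it through the loss would forfeit the optimal rate.

## 5 Concluding Remarks

Under the Group Fused LASSO penalty, the D-trace loss is minimax across volatility regimes and the Gaussian likelihood is not. Possible unsolvability is a necessary price for this.

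Several questions remain open. The constants in Section 3 depend on the condition number, the optimal $\lambda_2$ depends on $V$, and sparsity is not exploited. We have not shown that the power of $R$ in Theorem 4.1 is sharp. The negative results concern criterion (2.1), and do not cover data-driven penalty weights such as those of [11].

## Appendix A Preliminary Results

We multiply (2.1) by $T$ and write $a=T\lambda_1$, $b=T\lambda_2$. For intervals $U'\subset U$ and any $s\in U$, expanding $H_t-H_s$ into increments gives
$$\Big|\sum_{t\in U'}\langle G_t,H_t\rangle\Big|\le M_U(G)\big(\|H_s\|_F+\mathrm{TV}_U(H)\big).\tag{A.1}$$

**Lemma A.1.** *Let $\ell$ be spectral.*

*(i) $w(\theta)$ is nonincreasing and $\theta w(\theta)$ is nondecreasing.*

*(ii) $\ell$ minus $\inf w$ times the D-trace loss is convex. Hence, for $\Theta\succeq0$ and $\Omega\succ0$,*
$$\ell(\Theta,x)-\ell(\Omega,x)\ge\langle\nabla\ell(\Omega,x),\Theta-\Omega\rangle+\tfrac12(\inf w)\|(\Theta-\Omega)x\|_2^2.$$

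*(iii) $\|Df(\Omega)[A]\|\le(\sup w)\|\Omega\|_s\|A\|$, both for the Frobenius norm and for the nuclear norm.*

*Proof.* Letting $\|x\|_2\to\infty$ in (a) shows that $f$ is operator convex. It is increasing, so it extends continuously to $0$. An increasing operator convex function on $[0,\infty)$ has the form
$$f(\theta)=f(0)+\alpha\theta+\beta\theta^2+\int_{(0,\infty)}\frac{\theta^2}{\theta+s}\,d\pi(s),$$
with $\alpha,\beta\ge0$ and a positive measure $\pi$, and each term is operator convex [22, Problem V.5.5]. Therefore
$$w(\theta)=\frac\alpha\theta+2\beta+\int\frac{\theta+2s}{(\theta+s)^2}\,d\pi(s).$$
This function is nonincreasing with $\inf w=2\beta$, and $\theta w=f'$ is nondecreasing. Point (ii) holds because $f-\beta\theta^2$ is operator convex and $g-2\beta\theta$ is concave.

For (iii), we may assume $\sup w<\infty$. Then $\alpha=0$ and $\sup w=2\beta+\int(2/s)\,d\pi$. With $P=(\Omega+sI_p)^{-1}$, the derivative of the integrand at $\Omega$ is $A\mapsto\Omega PA+sPA\,\Omega P$. Its norm is at most $2\|\Omega\|_s/s$. The derivative of $\theta^2$ has norm at most $2\|\Omega\|_s$. ∎

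Let $\theta_t=\det(\Omega_t)^{1/p}$. Under Assumption 2, $K^{-1}\theta_tI_p\preceq\Omega_t\preceq K\theta_tI_p$. The next lemma smooths $\theta_t$ by the argument of Riesz's rising sun lemma.

**Lemma A.2.** *Let Assumption 2 hold and $\Lambda\ge1$. Put $\tau_t=\max_s\theta_se^{-|t-s|/\Lambda}\ge\theta_t$, $\zeta_1=0$ and $\zeta_t=|1-\tau_t/\tau_{t-1}|$. Then:*

*(i) $\#\{t:\tau_t>\theta_t\}\le2\Lambda V^*/\sqrt p$;*

*(ii) $\zeta_t\le2/\Lambda$ and $\sum_t\zeta_t\le10V^*/\sqrt p$;*

*(iii) $\|\Omega_{t+1}-\Omega_t\|_F\le3K\tau_t\,d(\Omega_t,\Omega_{t+1})$.*

*Proof.* By the Cauchy–Schwarz inequality, $u_t=\log\theta_t$ has total variation at most $v=V^*/\sqrt p$. Let $u_t^+=\max_{s\le t}(u_s-(t-s)/\Lambda)$. If $\{s+1,\dots,t\}$ is a maximal run on which $u^+>u$, then $u_s-(t-s)/\Lambda=u^+_t>u_t$. So these runs have total length at most $\Lambda v$. Adding the same bound in reversed time gives (i).

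The increments of $\log\tau$ are at most $1/\Lambda$ in absolute value. By (i), at most $4\Lambda v$ of them differ from those of $u$. Thus $\log\tau$ has total variation at most $5v$. Point (ii) follows from $|1-e^x|\le2|x|$ for $|x|\le1$.

For (iii), let $P=A^{-1/2}BA^{-1/2}$ and $A_y=A^{1/2}P^yA^{1/2}\preceq(1-y)A+yB$ for $y\in[0,1]$. The derivative of $A_y$ is $A^{1/2}P^{y/2}(\log P)P^{y/2}A^{1/2}$, whose Frobenius norm is at most $\|A_y\|_s\,d(A,B)$. Hence $\|A-B\|_F\le\max\{\|A\|_s,\|B\|_s\}\,d(A,B)$. Finally, $\theta_t$ and $\theta_{t+1}$ are at most $3\tau_t$. ∎

**Lemma A.3.** *Let Assumptions 1–2 hold and let $\ell$ be as in Theorem 3.1. Put $G_t=\nabla\ell(\Omega_t,X_t)$ and $Y_t=\theta_t^{1/2}X_t$. There is $C=C(K,\nu,\bar w)$ such that:*

*(i) $\mathbb EM_U(G)^6\le C(p^2|U|)^3$ for every interval $U$;*

*(ii) with $n=\lceil C(p+\log T)\rceil$, and with probability at least $1-1/T$, every interval $B$ with $n\le|B|\le2n$ satisfies*
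$$M_B(G)\le n\sqrt p,\qquad\frac{|B|}{2K}I_p\preceq\sum_{t\in B}Y_tY_t^\top\preceq2K|B|I_p.$$

*Proof.* By (2.2), the $G_t$ are martingale differences. Lemma A.1-(iii) gives $\|G_t\|_F\le\bar wK\|\xi_t\xi_t^\top-I_p\|_F$, so $\mathbb E\|G_t\|_F^6\le Cp^6$. Burkholder's inequality in Hilbert space [23] and Doob's inequality give $\mathbb EM_U(G)^6\le C\,\mathbb E(\sum_{t\in U}\|G_t\|_F^2)^3$. This proves (i).

Let $v$ be a unit vector. Both $v^\top G_tv$ and $v^\top(Y_tY_t^\top-\theta_t\Omega_t^{-1})v$ have the form $\langle P_t,\xi_t\xi_t^\top-I_p\rangle$, where $P_t$ is $\mathcal F_{t-1}$-measurable with nuclear norm at most $\bar wK$. They are therefore conditionally sub-exponential martingale differences. By the martingale Bernstein inequality [24, Theorem 2.19], a sum of at most $2n$ consecutive terms exceeds $n/(4K)$ in absolute value with probability at most $2e^{-cn}$.

Take a union bound over at most $T^2$ intervals and a $1/4$-net of the sphere with at most $9^p$ points. For $C$ large, with probability at least $1-1/T$, all the corresponding matrix sums have spectral norm at most $n/(2K)$. This implies (ii). ∎

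The last two lemmas are used for Theorem 4.1.

**Lemma A.4.** *Let $\ell$ be proper and $\theta>0$. There is $\kappa\in(0,1/6]$, equal to $1/6$ if $\ell$ is spectral, with the following property. For any $x_1,\dots,x_m$ with $S=\sum_i(\theta x_ix_i^\top-I_p)\ne0$ and any $0<\eta\le\kappa\min\{1,\|S\|_F/m\}$, the matrix $\Gamma=-\eta\theta S/\|S\|_F$ satisfies*
$$\sum_{i=1}^m\big[\ell(\theta I_p+\Gamma,x_i)-\ell(\theta I_p,x_i)\big]\le-\kappa\,w(\theta)\,\theta\eta\|S\|_F.$$

*Proof.* By (2.2), the Hessian in (b) at $\theta I_p$ is $\theta^{-2}DF(\theta I_p)^*$, so this operator is positive definite. The linear term in the Taylor expansion of the sum is $\theta^{-1}\langle DF(\theta I_p)^*[S],\Gamma\rangle\le-c\eta\|S\|_F$. Since $\sum_i\ell(\Theta,x_i)=\langle F(\Theta),mI_p+S\rangle/\theta-m\Phi(\Theta)$, the remainder is at most $C\eta^2(m+\|S\|_F)\le2C\kappa\eta\|S\|_F$. A small $\kappa$ gives the claim.

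Now let $\ell$ be spectral. Let $s_j$ be the eigenvalues of $S$ and $u_j=-\eta s_j/\|S\|_F$. The sum equals
$$\theta\sum_j\int_0^{u_j}w(\theta(1+u))\,\big[(1+u)s_j+mu\big]\,du.$$
On the range of integration, $|u|\le1/6$ and $m|u|\le|s_j|/6$. So the bracket has the sign of $s_j$ and absolute value at least $2|s_j|/3$. By Lemma A.1-(i), $w(\theta(1+u))\ge6w(\theta)/7$. The claim follows. ∎

**Lemma A.5.** *Let $\ell$ be proper, let $\widehat\Theta$ solve (2.1), and put $G_t=\nabla\ell(\theta I_p,X_t)$. Let $t_1<\dots<t_J$ satisfy $\|\widehat\Theta_{t_j}-\theta I_p\|_F\le z$ for all $j$, and $M_{[t_j,t_{j+1})}(G)\le\mu$ for $j<J$. Suppose that $\mu\le b/2$ or that the $t_j$ are consecutive integers. Then, for every interval $U\subset(t_1,t_J)$ and every $\Gamma\succ-\theta I_p$,*
$$\begin{aligned}\frac b2\mathrm{TV}_{[t_1,t_J]}(\widehat\Theta)+a\sum_{t_1<t<t_J}\|\widehat\Theta_t\|_{1,\mathrm{off}}\le{}&(J\mu+2b)z+(2b+ap|U|)\|\Gamma\|_F\\&+\sum_{t\in U}\big[\ell(\theta I_p+\Gamma,X_t)-\ell(\theta I_p,X_t)\big].\end{aligned}$$

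*Proof.* Replace $\widehat\Theta_t$ by $\theta I_p+\Gamma\mathbf 1_{\{t\in U\}}$ for $t_1<t<t_J$. This cannot decrease the objective. After the replacement, the affected penalty terms sum to at most $2bz+(2b+ap|U|)\|\Gamma\|_F$. By convexity and (A.1),
$$\sum_{t_1<t<t_J}\big[\ell(\widehat\Theta_t,X_t)-\ell(\theta I_p,X_t)\big]\ge-J\mu z-\mu\sum_{j<J}\mathrm{TV}_{[t_j,t_{j+1})}(\widehat\Theta).$$
The last sum is at most $\mathrm{TV}_{[t_1,t_J]}(\widehat\Theta)$, and it vanishes if the $t_j$ are consecutive. Combining these facts gives the result. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 3.1

Let $n$, $G_t$ and $Y_t$ be as in Lemma A.3. We work on the event $\mathcal A$ of Lemma A.3-(ii). Put $c_0=1/(96K)$. For $C$ large, the hypotheses give $T\ge n$ and $c_0b\ge8n\sqrt p$.

Choose $j_0$ with $n\le T2^{-j_0}<2n$. Call the sets $\{t:iT2^{-j}<t\le(i+1)T2^{-j}\}$, for $0\le j\le j_0$ and $0\le i<2^j$, *dyadic intervals*. Those with $j=j_0$ are *cells*. Each cell has between $n$ and $2n$ elements.

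Let $H$ be any sequence of symmetric matrices. Let $B$ be a cell and $h_B=\max_{t\in B}\|H_t\|_F$, attained at $s$. Expanding $H_t-H_s$ into increments and using the triangle inequality gives
$$\Big(\sum_{t\in B}\|H_tY_t\|_2^2\Big)^{1/2}\ge\sqrt{\frac{|B|}{2K}}\,\big(h_B-2K\,\mathrm{TV}_B(H)\big).\tag{B.1}$$
Let $\psi(h)=\min\{nh^2,bh\}/(32K)$. Distinguishing whether or not $\mathrm{TV}_B(H)\le h_B/(4K)$, we deduce
$$\frac12\sum_{t\in B}\|H_tY_t\|_2^2+\frac b2\mathrm{TV}_B(H)\ge2\psi(h_B).\tag{B.2}$$

***Proof of point (i).*** The objective is closed and convex, and it is finite at $\Omega=(\Omega_t)$. It suffices to show that its sublevel set at $\Omega$ is bounded. Otherwise this set contains a ray $\{\Omega+sH:s\ge0\}$ with $H\ne0$. Lemma A.1-(ii) then forces $H_tY_t=0$ for all $t$, and
$$\sum_t\langle G_t,H_t\rangle+b\,\mathrm{TV}(H)\le0.$$
By (B.1), $h_B\le2K\,\mathrm{TV}_B(H)$ on every cell. By (A.1), $|\sum_{t\in B}\langle G_t,H_t\rangle|\le3Kc_0b\,\mathrm{TV}_B(H)\le\frac b2\mathrm{TV}_B(H)$. Hence $\mathrm{TV}(H)=0$, and so $H=0$, a contradiction.

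***Proof of point (ii).*** *Step 1: a weighted basic inequality.* We perturb the solution with time-dependent weights, as in Caccioppoli's inequality. Apply Lemma A.2 with $\Lambda=b/\sqrt p$. For a solution $\widehat\Theta$, put $H_t=(\widehat\Theta_t-\Omega_t)/\tau_t$ and $D_t=\widehat\Theta_{t+1}-\widehat\Theta_t$. Then $H_{t+1}-H_t=D_t/\tau_t+W_t$, where
$$W_t=-\frac{\Omega_{t+1}-\Omega_t}{\tau_t}+\Big(1-\frac{\tau_{t+1}}{\tau_t}\Big)H_{t+1},\qquad\sum_t\|W_t\|_F\le3KV^*+\sum_t\zeta_t\|H_t\|_F.$$
For $0<\eta\le\min_t\tau_t$, the matrix $\widehat\Theta_t-\eta H_t$ is a convex combination of $\widehat\Theta_t$ and $\Omega_t$. The increments of this feasible sequence are $(1-\eta/\tau_t)D_t-\eta W_t$. Optimality of $\widehat\Theta$ and convexity therefore give
$$\sum_t\frac{\ell(\widehat\Theta_t,X_t)-\ell(\Omega_t,X_t)}{\tau_t}+b\sum_t\frac{\|D_t\|_F}{\tau_t}\le b\sum_t\|W_t\|_F+ap\sum_t\|H_t\|_F.$$
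Now use Lemma A.1-(ii), $\tau_t\ge\theta_t$ and $\|D_t\|_F/\tau_t\ge\|H_{t+1}-H_t\|_F-\|W_t\|_F$. We obtain
$$\sum_t\langle G_t,H_t\rangle+\frac12\sum_t\|H_tY_t\|_2^2+b\,\mathrm{TV}(H)\le6KbV^*+\sum_t(2b\zeta_t+ap)\|H_t\|_F.\tag{B.3}$$

*Step 2: the noise.* Every cell satisfies $M_B(G)\le c_0b$. So the maximal dyadic intervals $U$ with $M_U(G)\le c_0b$ form a partition $\mathcal P$ of $\{1,\dots,T\}$. Put $\sigma_t=M_U(G)/|U|$ for $t\in U\in\mathcal P$. Averaging (A.1) over $s\in U$ and summing over $\mathcal P$ gives
$$\Big|\sum_t\langle G_t,H_t\rangle\Big|\le\sum_t\sigma_t\|H_t\|_F+\frac b2\mathrm{TV}(H).\tag{B.4}$$
If $U\in\mathcal P$ has a dyadic parent $U'$, then $M_{U'}(G)>c_0b$. Hence $M_U(G)^2\le\min\{b^2,M_{U'}(G)^6/(c_0b)^4\}$. There are $T/L$ dyadic intervals at scale $L=T2^{-j}$. Treating $j=0$ separately, Lemma A.3-(i) yields
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_t\sigma_t^2\Big]\le Cp^2+CT\sum_L\min\Big\{\frac{b^2}{L^2},\frac{p^6L}{b^4}\Big\}\le Cp^2+\frac{CTp^4}{b^2}.\tag{B.5}$$
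The last step sums two geometric series, which meet at $L=b^2/p^2$.

*Step 3: conclusion.* Let $\alpha_t=\sigma_t+2b\zeta_t+ap$ and $\alpha_B=\sum_{t\in B}\alpha_t$. By (B.2)–(B.4),
$$2\sum_B\psi(h_B)\le6KbV^*+\sum_B\alpha_Bh_B.$$
For each cell, $\alpha_B\le c_0b+8n\sqrt p+2n\sqrt p\le b/(32K)$. If $nh_B\ge b$, this gives $\alpha_Bh_B\le\psi(h_B)$. Otherwise $\alpha_Bh_B\le\psi(h_B)+8K\alpha_B^2/n$. Since $\alpha_B^2\le2n\sum_{t\in B}\alpha_t^2$,
$$\sum_B\psi(h_B)\le6KbV^*+16K\sum_t\alpha_t^2\le C\Big(bV^*+\sum_t\sigma_t^2+Ta^2p^2\Big).$$
Here we used $b^2\sum_t\zeta_t^2\le20bV^*$, from Lemma A.2-(ii).

Because $b\ge n\sqrt p$, we have $\sum_{t\in B}\min\{\|H_t\|_F^2,p\}\le64K\psi(h_B)$. If $\tau_t=\theta_t$, then $e_t\le K\|H_t\|_F$. By Lemma A.2-(i), there are at most $2bV^*/p$ other dates. Therefore
$$\sum_t\min\{e_t^2,p\}\le C\Big(bV^*+\sum_t\sigma_t^2+Ta^2p^2\Big).$$
The right-hand side does not depend on the solution chosen. Taking expectations and using (B.5) proves (ii). ∎

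### B.2 Proof of Theorem 3.2

***Proof of point (i).*** We may assume $V\le T/p^2$, since decreasing $V$ to this value leaves $r$ unchanged. Let $m=\max\{1,\lfloor(V^2T/p^2)^{1/3}\rfloor\}\le T$ and $\delta^2=c_1\min\{1,p^2m/T\}$, with $c_1\le1/16$ absolute. Then $\delta^2\ge c_1r/4$.

Split time into $m$ segments with lengths in $[T/(2m),2T/m]$. On the $j$-th segment put $\Omega_t=I_p+\delta Q_j$, where $Q_j$ is symmetric with zero diagonal and off-diagonal entries $\pm(p(p-1))^{-1/2}$. Since $\|Q_j\|_F=1$, the condition numbers are at most $5/3$, and $V^*\le3\delta(m-1)\le V$.

Let $\widetilde\Theta_t$ be the projection of $\widehat\Theta_t$ onto the Frobenius ball of radius $1/4$ around $I_p$. Then $\|\widetilde\Theta_t-\Omega_t\|_F^2\le2\min\{e_t^2,1\}$. Two paths that differ in one sign have Kullback–Leibler divergence at most $CT\delta^2/(mp^2)\le Cc_1$. For $c_1$ small, Assouad's lemma [25, Theorem 2.12] shows that, for some choice of signs, the signs of the segment averages of $\widetilde\Theta$ are wrong in a fixed expected proportion of the $mp(p-1)/2$ positions. Each wrong sign contributes at least $c\delta^2/(mp^2)$ to $T^{-1}\sum_t\|\widetilde\Theta_t-\Omega_t\|_F^2$. Hence $\mathbb E\,\mathrm{Err}\ge c\delta^2$.

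***Proof of point (ii).*** The claim is trivial if $r=1$ or if $T$ is bounded by a constant. Otherwise $T>p^2$ and $T>p^2V$. Then $T\ge C(p+\log T)$ and
$$T\lambda_2=C_1(p^4T/V)^{1/3}\ge C_1\max\{p^2,\ p^{4/3}\log T\}.$$
So Theorem 3.1 applies for $C_1$ large. Each term in its bound is at most $Cr$, and $\mathbb P(\mathcal A^c)\le1/T\le r$. ∎

### B.3 Proof of Theorem 4.1

Write $w_\pm=w(\theta_\pm)$, and let $\kappa$ be the constant of Lemma A.4 at $\theta_-$. All constants below depend only on $\kappa$. Write $X_t=\Omega_t^{-1/2}\xi_t$ with $\xi_t$ independent standard Gaussian, and put $Z_t=\xi_t\xi_t^\top-I_p$.

*Step 1: constants.* Lemma A.3-(i), applied to the D-trace loss with $\Omega_t=I_p$, gives $\mathbb EM_U(Z)^6\le C(p^2|U|)^3$. Also $\mathbb E\|\sum_{t\in U}Z_t\|_F^2=p(p+1)|U|$. By the Paley–Zygmund inequality, there is an absolute $q>0$ such that
$$\mathbb P\Big(\Big\|\sum_{t\in U}Z_t\Big\|_F\ge\tfrac12p\sqrt{|U|}\Big)\ge2q.$$
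For $A\ge3$, put $\mu_k=Ap\sqrt k$ and $J=2+\lceil(134A/\kappa)^2\rceil$. A *$k$-group* consists of $J$ consecutive blocks of $k$ dates. Call it *good* if:

- $M_U(Z)\le\mu_k$ whenever $U$ is the union of two adjacent blocks;
- the sum $S$ of the $Z_t$ over the $J-2$ inner blocks satisfies $\|S\|_F\ge67\mu_k/\kappa$.

The second property has probability at least $2q$. By Markov's inequality, the first fails with probability at most $CJ/A^6$. Fix $A$ so large that this is at most $q$. Every group is then good with probability at least $q$. Put $\varepsilon=\kappa/(2J(J+6))<1/9$.

*Step 2: the path.* Let
$$\rho=\min\Big\{R,\frac T{p^2V}\Big\},\qquad\delta=\frac14\Big(\frac{p^2\rho V}T\Big)^{1/3},\qquad k_*=\frac{p^2}{\delta^2},\qquad L=\Big\lceil\frac{\delta T}V\Big\rceil.$$
Then $\delta\le1/4$, $w_-\ge\rho w_+$ and $\delta T/V=\rho k_*/64$. We may assume $\rho\ge64J$ and $V\ge3$, so that
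$$Jk_*\le L\le\rho k_*/32\le T/(2V).$$
Let $Q$ have zero diagonal and all off-diagonal entries equal to $(p(p-1))^{-1/2}$. For $t\le T/2$, put $\Omega_t=\theta_-I_p$. Cut the remaining dates into as many consecutive *stretches* of length $3L$ as possible. Put $\Omega_t=\theta_+(I_p+\delta Q)$ on the middle third of each stretch, and $\Omega_t=\theta_+I_p$ at all other dates $t>T/2$.

There are between $T/(12L)$ and $T/(3L)$ stretches, and each adds at most $8\delta/3$ to $V^*$. So the path belongs to the stated class.

By (2.2), the gradients $G_t^\pm=\nabla\ell(\theta_\pm I_p,X_t)$ satisfy
$$M_U(G^-)\le w_-M_U(Z),\qquad M_U(G^+)\le\tfrac43w_+\big(M_U(Z)+\delta|U|\big).\tag{B.6}$$
The first bound holds for $U$ in the first half of the sample, and the second for $U$ inside one third of a stretch.

*Step 3: the event.* Call a stretch *good* if $M_U(Z)\le\mu_L$ on each of its thirds. This also has probability at least $q$. For each power of two $k\le k_*$, pack disjoint $k$-groups into the first half of the sample, and also into the middle thirds. Each of these two families has at least $cT/k$ members.

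Within each family of groups, and within the family of stretches, goodness is independent across members. By Chebyshev's inequality, a proportion at least $q/2$ of every family is good, except with probability at most
$$CL/T+C\sum_kk/T\le C/V\le1/2.$$
We work on this event, which does not involve $a$ or $b$.

*Step 4: all tuning parameters fail.* Fix $a,b\ge0$ and a solution $\widehat\Theta$. Call a date *accurate* if $e_t\le\varepsilon\delta$. At an accurate date, $\|\widehat\Theta_t-\Omega_t\|_F\le\varepsilon\delta\|\Omega_t\|_s$. We show that at least $cT$ dates are inaccurate. This gives $\mathrm{Err}\ge c\varepsilon^2\delta^2$, which is the theorem.

Let $k\in\{1,2,4,\dots\}$ be maximal with $2w_-\mu_k\le b$, or $k=1$ if there is no such value. Then $b\le3w_-\mu_k$. Moreover, either $w_-\mu_k\le b/2$ or $k=1$.

*Case (a): $k>k_*$.* Consider a good stretch. Since $p\sqrt L\le\delta L$, (B.6) bounds $M(G^+)$ on the stretch by
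$$4(A+1)w_+\delta L\le A\rho w_+\delta k_*\le w_-\mu_k\le b/2.$$
Suppose that its first and last thirds contain accurate dates $t_1$ and $t_2$. Apply Lemma A.5 to these two dates, with $\theta=\theta_+$, $z=\varepsilon\delta\theta_+$, $\mu=b/2$ and $\Gamma=0$. It gives $\mathrm{TV}_{[t_1,t_2]}(\widehat\Theta)\le6z$. On the middle third we then have $\|\widehat\Theta_t-\Omega_t\|_F\ge\delta\theta_+-7z>2z$, so no date there is accurate. Hence each good stretch contains at least $L$ inaccurate dates.

*Case (b): $k\le k_*$ and $apJk\le60w_-\mu_k$.* Consider a good $k$-group in the first half. Suppose that each of its blocks contains an accurate date. Apply Lemma A.5 to these $J$ dates, with $\theta=\theta_-$, $z=\varepsilon\delta\theta_-$, $\mu=w_-\mu_k$, and $U$ the union of the inner blocks. Take $\Gamma$ from Lemma A.4 with $\eta=\kappa\delta/J$. This is allowed because $\|S\|_F/|U|\ge p/(J\sqrt k)\ge\delta/J$. We obtain
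$$0\le w_-\mu_k\theta_-\big[(J+6)\varepsilon\delta+66\eta-67\eta\big]<0,$$
a contradiction. Hence each such group contains at least $k$ inaccurate dates.

*Case (c): $k\le k_*$ and $apJk>60w_-\mu_k$.* Consider a good $k$-group in a middle third. Since $\delta k\le p\sqrt k\le\mu_k/3$, (B.6) bounds $M(G^+)$ on two adjacent blocks by $3w_+\mu_k\le w_-\mu_k/J$.

Suppose that the group has fewer than $k$ inaccurate dates. Then each block contains an accurate date, and the inner blocks contain at least $(J-3)k\ge Jk/2$ of them. At an accurate date,
$$\|\widehat\Theta_t\|_{1,\mathrm{off}}\ge\sqrt{p(p-1)}\,\langle\widehat\Theta_t,Q\rangle\ge\sqrt{p(p-1)}\,(1-2\varepsilon)\delta\theta_+\ge p\delta\theta_+/2.$$
Lemma A.5, with $\theta=\theta_+$, $z=2\delta\theta_+$, $\mu=w_-\mu_k/J$ and $\Gamma=0$, gives
$$apJk\,\delta\theta_+/4\le14\,w_-\mu_k\,\delta\theta_+.$$
This contradicts the assumption on $a$. Hence each such group contains at least $k$ inaccurate dates.

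In each case, Step 3 gives at least $cT$ inaccurate dates. ∎

### B.4 Proof of Theorem 4.3

We first record a consequence of Theorem 4.1. Given $\theta_\pm$ with $R\ge C$, choose $V\ge\max\{C,\sqrt p\log(\theta_+/\theta_-)\}$. Then
$$\liminf_{T\to\infty}\ \Big(\frac T{2V}\Big)^{2/3}\inf_{\lambda_1,\lambda_2}\ \sup_{\mathcal C(2V,2)}\mathbb E\,\mathrm{Err}\ge cR^{2/3}.\tag{B.7}$$

***Proof of point (i).*** Let $\ell$ be always solvable. By (B.7) with $\theta_-=1$, it suffices to show that $w(s)\to0$ as $s\to\infty$.

Take $X_1=0$, and let $X_2,\dots,X_{p+1}$ be the coordinate vectors. For $\Theta\succ0$, evaluate the objective at $\Theta_1=s\Theta$ and $\Theta_t=I_p$ for $t>1$. It is bounded from below for all $a,b>0$. Therefore
$$\limsup_{s\to\infty}\Phi(s\Theta)/s\le0.\tag{B.8}$$
Let $\phi(\Sigma)=\sup_{\Theta\succ0}\{\Phi(\Theta)-\langle F(\Theta),\Sigma\rangle\}$ for $\Sigma\succ0$. This function is convex. By (b), the supremum is attained at $\Sigma^{-1}$, so $\phi$ is differentiable and $\nabla\phi(\Sigma)=-F(\Sigma^{-1})$.

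The function $s\mapsto s\phi(\Sigma/s)$ is convex, and its derivative is $\Phi(s\Sigma^{-1})$. This derivative is nondecreasing, so by (B.8) it is $o(s)$. Integrating, we get $\phi(\Sigma/s)/s\to0$ for every $\Sigma\succ0$.

If differentiable convex functions converge pointwise to zero on an open convex set, then so do their gradients [26, Theorem 25.7]. Applied to $\Sigma\mapsto\phi(\Sigma/s)/s$, this gives $F(s\Theta)/s^2\to0$ for every $\Theta\succ0$.

Letting $\|x\|_2\to\infty$ in (a) shows that $\Theta\mapsto x^\top F(s\Theta)x/s^2$ is convex for every $x$. A second application of the same theorem gives $DF(sI_p)^*[xx^\top]/s\to0$. The matrices $xx^\top$ span the symmetric matrices, so $w(s)\to0$.

***Proof of point (ii).*** Suppose that $\inf w=0$. By Lemma A.1-(i), for every $\epsilon>0$ we have $g(\theta)\le\epsilon\theta+C_\epsilon$. Also $f(\theta)\ge f(1)+f'(1)(\theta-1)$. Up to an additive constant, the objective is therefore at least
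$$f'(1)\sum_tX_t^\top\Theta_tX_t+b\,\mathrm{TV}(\Theta)-\epsilon\sum_t\mathrm{tr}\,\Theta_t.$$
The sum of the first two terms is continuous and positively homogeneous. It is positive on nonzero sequences of positive semi-definite matrices, because $\sum_tX_tX_t^\top\succ0$. Taking $\epsilon$ small shows that the objective is coercive, so it attains its minimum.

Suppose that $\inf w>0$. Take a unit vector $v\perp X_1$, and put $\Theta_1=I_p+svv^\top$ and $\Theta_t=I_p$ for $t>1$. The objective is at most $C-(\inf w-ap-b)s$. It tends to $-\infty$ whenever $ap+b<\inf w$.

***Proof of point (iii).*** If $0<\inf w\le\sup w<\infty$, divide the loss and the tuning parameters by $\inf w$ and apply Theorem 3.2-(ii). Otherwise, since $w$ is nonincreasing, $R$ can be made arbitrarily large. The constant in (B.7) is absolute for spectral losses, so the loss is not rate optimal. ∎
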